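\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Metric entropy of Fourier ratio classes from a single lattice count}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Iosevich, Hovhannisyan, Keyshams and Vagharshakyan on the metric entropy of signals on ${\mathbb Z}_N$ with Fourier ratio between $r$ and $2r$. Both the upper and the lower bound follow from one estimate for the number of integer points in an $\ell^1$ ball, proved by summing a geometric series. The argument covers the whole range $1\le r\le\sqrt N$ without case distinctions and gives explicit constants.

As a separate application of the same count, we determine the order of the entropy at all small covering scales, answering a question of those authors.
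\end{abstract}

\section{Introduction}

For a nonzero signal $f:{\mathbb Z}_N\to{\mathbb C}$ with unitary Fourier transform $\widehat f$, the Fourier ratio
$$
FR(f)=\frac{\|\widehat f\|_1}{\|\widehat f\|_2}
$$
lies between $1$ and $\sqrt N$, and its square is a robust substitute for the number of frequencies present in $f$. Its role in approximation, recovery and learning is developed in \cite{AldalehEtAl} and \cite{BIN}, and its role in uniform sampling in \cite{IHKV} and \cite{BIK}.

This paper concerns the covering number $N_\epsilon(C_2(r))$ of the layer $C_2(r)$ of signals with $\|f\|_2=1$ and $r\le FR(f)\le 2r$. Iosevich, Hovhannisyan, Keyshams and Vagharshakyan \cite[Theorem 4.1]{IHKV} proved that there are absolute constants $C,c,\epsilon_0>0$ such that, whenever $1\le r\le\sqrt N$,
\begin{align}
\log N_\epsilon(C_2(r))
&\le C\,\frac{r^2}{\epsilon^2}\left(\log\frac{eN}{r^2}+\log\frac C\epsilon\right)
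&&(0<\epsilon<1),\label{old-upper}\\
\log N_\epsilon(C_2(r))
&\ge c\,r^2\log\frac{eN}{r^2}
&&(0<\epsilon<\epsilon_0).\label{old-lower}
\end{align}
For \eqref{old-upper} they truncate to the largest coefficients, renormalize, cover each coordinate sphere by a volume argument, and move the centers back into the layer. For \eqref{old-lower} they use three packings, according to whether $r^2$ is very small, intermediate, or comparable to $N$.

Closely related estimates are older. The entropy of the Euclidean coverings of the $\ell^1$ ball was determined, up to constants, by Sch\"utt \cite{Schutt}; see the survey \cite{KV}. For real vectors, Plan and Vershynin \cite[Lemma 3.4]{PV} obtained \eqref{old-upper} without the term $\log(C/\epsilon)$, also by truncation and volume. The shortest route to the theorem that we can assemble from the literature joins two different arguments. The upper bound comes from Maurey's empirical method \cite{Pisier}: one samples vertices of the $\ell^1$ ball, computes a variance, counts the possible averages, and then relocates the centers. The lower bound comes from a code of Gilbert--Varshamov type, which needs a count of its own, as in K\"uhn \cite{Kuhn} (see \cite[Lemma 9]{KV}) or Do Ba, Indyk, Price and Woodruff \cite[Lemma 3.1]{DIPW}. These two constructions assume that the support occupies at most half of the coordinates, so large $r$ requires an adjustment. A packing lemma for all support sizes is proved, by cases, in \cite[Section 8.4]{RT}.

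We replace the two arguments by one count. Let $L(t)$ be the number of points of ${\mathbb Z}^{2N}$ with $\ell^1$ norm at most $t$, and let $k=\lceil r^2\rceil$. We will see that
$$
\frac{4^k\binom Nk}{L(4\epsilon^2k)}
\le N_\epsilon(C_2(r))
\le L\left(\frac{36r^2}{\epsilon^2}\right).
$$
The right inequality rests on the fact that $x^2\le|x|$ when $|x|\le1$, and the left one on the fact that $|x|\le x^2$ when $x$ is an integer. In both, all that is needed about $L$ is an \emph{upper} bound, and the same one-line bound serves twice. No sparse approximation, volume estimate, random choice or greedy construction is used, and the centers lie in the layer from the start.

The individual devices are classical. Coding by rounded values goes back at least to Kolmogorov and Tikhomirov \cite{KT}, and is applied after truncation in \cite{BIN}. The inequality $\|x\|_2^2\le\|x\|_\infty\|x\|_1$ is the usual interpolation step in Sch\"utt's theorem \cite[Lemma 8]{KV}. Comparing all flat sparse vectors with those in one ball is the idea behind the packings cited above, of which K\"uhn's is closest to our lower bound. Exponential weights are a standard way to count lattice points; see Mazo and Odlyzko \cite{MO} for Euclidean balls. Our contribution is to reduce both halves of the theorem to one estimate that is valid for every $r$.

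That estimate is Lemma \ref{count}. Theorem \ref{main} deduces \eqref{old-upper}, without the term $\log(C/\epsilon)$, and \eqref{old-lower}. Theorem \ref{sharp}, which is not needed for this deduction, gives the sharp dependence on $\epsilon$ asked for in \cite[Section 6]{IHKV}.

\section{Definitions}

For $f:{\mathbb Z}_N\to{\mathbb C}$ put
$$
\widehat f(m)=N^{-1/2}\sum_{x\in{\mathbb Z}_N}e^{-2\pi ixm/N}f(x).
$$
Norms refer to counting measure, and logarithms are natural. An $\epsilon$-net of a set $F$ is a subset of $F$ such that the closed $\ell^2$ balls of radius $\epsilon$ about its points cover $F$. The least size of such a net is $N_\epsilon(F)$. By Plancherel's identity, $f\mapsto\widehat f$ maps $C_2(r)$ isometrically onto
$$
A(r)=\left\{a\in{\mathbb C}^N:\ \|a\|_2=1,\quad r\le\|a\|_1\le2r\right\},
$$
so we work with $A(r)$ throughout.

We identify ${\mathbb C}^N$ with ${\mathbb R}^{2N}$ and denote the $\ell^1$ norm of the latter by
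$$
\|a\|_*=\sum_{j=1}^N\left(|\operatorname{Re}a_j|+|\operatorname{Im}a_j|\right).
$$
Thus $\|a\|_*\le\sqrt2\,\|a\|_1\le3r$ on $A(r)$. Finally, for $t\ge0$,
$$
L(t)=\left|\left\{v\in{\mathbb Z}^{2N}:\ \|v\|_*\le t\right\}\right|.
$$

\section{An auxiliary result}

\begin{lemma}\label{count}
Let $0<k\le N$ and $Q=4N/k$. Then $L(t)\le Q^{2t+k/4}$ for every $t\ge0$.
\end{lemma}

\begin{proof}
Summing a geometric series in each coordinate, and using $4N=kQ$, we get
$$
Q^{-2t}L(t)
\le\sum_{v\in{\mathbb Z}^{2N}}Q^{-2\|v\|_*}
=\left(1+\frac2{Q^2-1}\right)^{2N}
\le\exp\left(\frac{kQ}{Q^2-1}\right)
\le e^{k/3}\le Q^{k/4}.
$$
The last two steps hold because $Q\ge4$ and $e^4<4^3$.
\end{proof}

\section{Main entropy theorem}

\begin{theorem}\label{main}
Let $1\le r\le\sqrt N$. Then
\begin{align*}
\log N_\epsilon(C_2(r))&\le146\,\frac{r^2}{\epsilon^2}\log\frac{eN}{r^2}
&&\text{for }0<\epsilon<1,\\
\log N_\epsilon(C_2(r))&\ge\frac{r^2}8\log\frac{eN}{r^2}
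&&\text{for }0<\epsilon\le1/4.
\end{align*}
\end{theorem}

\begin{proof}
Put $k=\lceil r^2\rceil$ and $Q=4N/k$. Since $r^2\le k\le\min\{2r^2,N\}$, we have $Q\le(eN/r^2)^2$ and $Q^2\ge4Q\ge eN/r^2$. So it suffices to bound $N_\epsilon(A(r))$ above by $Q^{73r^2/\epsilon^2}$ and below by $Q^{k/4}$.

\medskip
\emph{Upper bound.} Let $h=\epsilon^2/(12r)$. Label each $a\in A(r)$ by the vector $v\in{\mathbb Z}^{2N}$ obtained by rounding every real coordinate of $a/h$ toward zero. Then $\|v\|_*\le3r/h=36r^2/\epsilon^2$. If $a,b\in A(r)$ have the same label, their real coordinates differ by less than $2h$, so
$$
\|a-b\|_2^2\le2h\,\|a-b\|_*\le12rh=\epsilon^2.
$$
Choosing one point of $A(r)$ for each label that occurs therefore gives an $\epsilon$-net. By Lemma \ref{count},
\begin{equation}\label{upper}
N_\epsilon(A(r))\le L(36r^2/\epsilon^2)\le Q^{73r^2/\epsilon^2}.
\end{equation}

\emph{Lower bound.} Let $P$ consist of all vectors in ${\mathbb C}^N$ with exactly $k$ nonzero entries, each equal to $\pm1$ or $\pm i$. Then
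$$
|P|=4^k\binom Nk\ge4^k\left(\frac Nk\right)^k=Q^k.
$$
The points of $k^{-1/2}P$ are unit vectors with $\ell^1$ norm $\sqrt k\in[r,2r]$, so they lie in $A(r)$. Hence $P$ is covered by $N_\epsilon(A(r))$ balls of radius $\epsilon\sqrt k$. If $v,w\in P$ lie in the same ball, then, as $v-w\in{\mathbb Z}^{2N}$,
$$
\|v-w\|_*\le\|v-w\|_2^2\le4\epsilon^2k\le k/4.
$$
Fixing $w$ and applying Lemma \ref{count}, we see that the ball holds at most $L(k/4)\le Q^{3k/4}$ points of $P$. Thus $N_\epsilon(A(r))\ge Q^{k/4}$.
\end{proof}

This proves \cite[Theorem 4.1]{IHKV} in full. That statement leaves $\epsilon_0$ unspecified, but its proof gives $\epsilon_0=1/2$, and we note that this value is available here too. By Poisson summation, the periodic function $\theta(x)=\sum_{n\in{\mathbb Z}}Q^{-2(n-x)^2}$ has positive Fourier coefficients, so $\theta(x)\le\theta(0)\le1+2/(Q^2-1)$. With the weight $Q^{-2\|v-z\|_2^2}$, the proof of Lemma \ref{count} then shows that a Euclidean ball of radius $\sqrt t$ about any point $z$ holds at most $Q^{2t+k/4}$ integer points. Taking $t=k/4$ extends the lower bound, with the same constant, to all $\epsilon\le1/2$.

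\section{Sharp dependence on the scale via lattice counting}

At small scales the layer has the entropy that Sch\"utt's theorem gives for the whole $\ell^1$ ball of radius $r$. To state this, define
$$
H(s)=
\begin{cases}
s\log(eN/s),&0<s\le N,\\
N\log(es/N),&s\ge N.
\end{cases}
$$

\begin{theorem}\label{sharp}
There are absolute constants $c,C>0$ such that, for $1\le r\le\sqrt N$ and $0<\epsilon\le1/32$,
$$
c\,H(r^2/\epsilon^2)\le\log N_\epsilon(C_2(r))\le C\,H(r^2/\epsilon^2).
$$
\end{theorem}

\begin{proof}
Write $s=r^2/\epsilon^2$. By \eqref{upper}, $N_\epsilon(A(r))\le L(36s)$. If $s\le N$, Lemma \ref{count} with $s$ in place of $k$ gives $L(36s)\le(4N/s)^{73s}$. If $s\ge N$, the weight $e^{-N\|v\|_*/s}$ gives in the same way
$$
L(36s)\le e^{36N}\left(1+\frac2{e^{N/s}-1}\right)^{2N}
\le e^{36N}\left(1+\frac{2s}N\right)^{2N}.
$$
This proves the upper bound.

For the lower bound let $k=\lceil r^2\rceil$. We claim that every $x\in{\mathbb R}^N$ with
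\begin{equation}\label{box}
\|x\|_\infty\le k^{-1/2},\qquad\|x\|_1\le r/2
\end{equation}
is the real part of a point of $A(r)$. Put $y_j=(k^{-1}-x_j^2)^{1/2}$ for $j\le k$ and $y_j=0$ for $j>k$. Since $\|x\|_2^2\le1/2$ and $\|x+iy\|_2\ge1$, the vector $a=x+i\tau y$ has $\|a\|_2=1$ for some $\tau\in[0,1]$. Its entries have modulus at most $k^{-1/2}$, so $\|a\|_1\ge\sqrt k\ge r$. Also $\|a\|_1\le r/2+\sqrt k\le2r$, and the claim follows.

Now take integers $n\in[k,N]$ and $d\ge1$ with $256nd^2\le s$. Let $P\subset{\mathbb Z}^N$ consist of the vectors with exactly $n$ nonzero entries, each of modulus at most $2d$, so that $|P|\ge d^n(4N/n)^n$. With $h=r/(4nd)$, every point of $hP$ satisfies \eqref{box}. Taking real parts does not increase distances, so $P$ is covered by $N_\epsilon(A(r))$ balls of radius $\epsilon/h$. Two points $v,w\in P$ in one ball satisfy
$$
\|v-w\|_*\le\|v-w\|_2^2\le\frac{4\epsilon^2}{h^2}=\frac{64n^2d^2}s\le\frac n4.
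$$
Lemma \ref{count} gives $L(n/4)\le(4N/n)^{3n/4}$, and therefore
$$
\log N_\epsilon(A(r))\ge\frac n4\log\frac{4Nd^4}n.
$$

It remains to choose $n$ and $d$. Put $u=s/256$, and note that $u\ge4r^2\ge k$. If $u\le N$, take $n=\lfloor u\rfloor\ge u/2$ and $d=1$. If $u>N$, take $n=N$ and $d=\lfloor\sqrt{u/N}\rfloor$, so that $eu/N\le4ed^2\le(4d^4)^2$. Either choice gives $\log N_\epsilon(A(r))\ge H(u)/8$. Finally, $H(t)/t$ is nonincreasing, so $H(u)\ge H(s)/256$.
\end{proof}

\section{Conclusion and future work}

One bound for $L$ limits both the number of labels needed to describe a Fourier-ratio layer and the number of flat spectra that fit in a small ball. These two facts make up the entropy theorem. We close with two questions that the argument does not settle.

\begin{enumerate}
\item \textbf{Leading constants.} Our constants were chosen to keep the computation short. For fixed $\epsilon$, what is the exact growth rate of $\log N_\epsilon(C_2(r))$ when $N\to\infty$ and $r^2/N$ converges?

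\item \textbf{Thin layers.} The proof of Theorem \ref{main} applies unchanged to the unit signals with $FR(f)=\sqrt k$, where $k\le N$ is a positive integer. The lower bound in Theorem \ref{sharp}, however, uses the room between $r$ and $2r$. How does the entropy at small scales depend on the width of the layer, particularly for $r$ close to $1$?
\end{enumerate}

\end{document}
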